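# A one-curve proof of the rank-based optimality condition for complex semidefinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-rank methods for PhaseLift replace a cost function $H$ on the Hermitian positive semidefinite matrices by $F_p(Y)=H(YY^*)$, where $Y$ has $p$ columns. Huang, Gallivan and Zhang showed that a minimizer of $F_p$ with rank less than $p$ gives a stationary point of a smooth $H$. This paper proves their theorem by one first-order expansion along one explicit curve. The expansion gives a single inequality, from which both stationarity conditions are read off. The minimizer may be local, and $H$ is only assumed to be differentiable at $YY^*$. No Hessian, matrix decomposition or preliminary optimality condition for $F_p$ is used.

**Keywords** Low rank optimization · Optimality conditions · Complex optimization · PhaseLift

## 1 Introduction

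In phase retrieval, a signal $x\in\mathbb C^n$ is sought from the squared moduli $b=\operatorname{diag}(Zxx^*Z^*)$ of known linear measurements. PhaseLift [CESV13] takes $xx^*$ as the unknown and drops the rank constraint. This leads to a problem of the form

$$\min_{X\in\mathcal D_n}H(X),\tag{1.1}$$

where $\mathcal D_n$ is the cone of $n$-by-$n$ Hermitian positive semidefinite matrices. For large $n$, it is much cheaper to minimize $F_p(Y)=H(YY^*)$ over $\mathbb C^{n\times p}$ with $p$ small.

The main theorem of Huang, Gallivan and Zhang [HGZ15, Theorem 2] justifies this replacement. For smooth and not necessarily convex $H$, it states that a minimizer $Y$ of $F_p$ with rank less than $p$ gives a stationary point $YY^*$ of (1.1). Their proof takes a smooth eigenvalue decomposition of a curve in $\mathcal D_n$. It then treats two cases according to how the eigenvalues vanish, and ends with a block decomposition of the gradient.

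Results of this kind go back to Burer and Monteiro [BM03, BM05] for real linear problems. Journée et al. [JBAS10, Theorem 7] treat nonlinear costs by testing the Hessian on directions $\eta$ with $Y\eta^T=0$. Extensions appear in [Bou15, BBJN18, LKB22]. The shortest earlier proof known to the present author is that of Bach et al. [BMP08, Proposition 4]. It is stated for real convex problems, but its stationarity argument carries over to (1.1). Haeffele and Vidal [HV17, Theorem 1] prove a related result for a convex loss that is only once differentiable.

With $G=\operatorname{grad}H(YY^*)$, two facts have to be established: $G$ is positive semidefinite, and $GY=0$. The proofs in [BMP08, JBAS10, HGZ15] use a second-order condition for the former and a separate first-order condition for the latter. This paper assumes only that $H$ is differentiable at $YY^*$ and derives, in one step, that a rank deficient local minimizer satisfies

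$$v^*Gv\ \ge\ 2\|GY\|_F^2\qquad\text{for all }v\in\mathbb C^n.\tag{1.2}$$

The right side is nonnegative, which is the first fact. The choice $v=0$ is the second.

The ingredients are known. Perturbation along a null vector of $Y$ is the idea of [BM03, JBAS10, BMP08]. A step of length $\sqrt t$ into a zero column is used in [HV17]. Curves that combine a descent direction with a direction of negative curvature come from the line searches of McCormick [McC77] and of Moré and Sorensen [MS79]. The contribution here is the observation that one such curve gives (1.2) and hence the whole theorem. To the author's knowledge, this proof has not appeared before.

Section 2 fixes the notation. Section 3 contains the proof and compares it with earlier ones. Section 4 records the consequence for PhaseLift, and Section 5 concludes.

## 2 Notation

The superscript $*$ denotes the conjugate transpose, $I$ is the identity matrix, and $\|M\|_F^2=\operatorname{tr}(MM^*)$. The statement $M\ge0$ means that $M$ is Hermitian positive semidefinite. If $K$ has full column rank, the columns of $K_\perp$ form an orthonormal basis of the orthogonal complement of its column space.

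Given $H:\mathcal D_n\to\mathbb R$, let

$$F_p:\mathbb C^{n\times p}\to\mathbb R:Y\mapsto H(YY^*).$$

A matrix $Y\in\mathbb C^{n\times p}$ is *rank deficient* if $\operatorname{rank}(Y)<p$.

The function $H$ is *differentiable at* $X\in\mathcal D_n$ if there is a Hermitian matrix $G$ such that

$$H(W)=H(X)+\operatorname{tr}(G(W-X))+o(\|W-X\|_F)\quad\text{as }W\to X\text{ in }\mathcal D_n.\tag{2.1}$$

Taking $W=X+tvv^*$ with $t\downarrow0$ determines every $v^*Gv$. Hence $G$ is unique, and it is denoted by $\operatorname{grad}H(X)$.

## 3 Theoretical Results

The usual stationarity conditions for (1.1) are

$$\operatorname{grad}H(X)\ge0,\qquad \operatorname{grad}H(X)\,X=0.\tag{3.1}$$

In [HGZ15], stationarity is defined in real coordinates, and Section 3.1 checks that (3.1) implies that definition. This is only a change of coordinates. A reader who takes (3.1) as the definition can go directly to the proof in Section 3.2. Section 3.3 compares that proof with earlier ones.

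### 3.1 Stationary Points

For $M=M_1+M_2\sqrt{-1}$ with $M_1,M_2\in\mathbb R^{n\times n}$, let

$$\check M=\begin{pmatrix}M_1&-M_2\\ M_2&M_1\end{pmatrix}.$$

This mapping is real linear, preserves products, and satisfies $\operatorname{tr}(\check M)=2\operatorname{Re}\operatorname{tr}(M)$. It also preserves positive semidefiniteness: for Hermitian $M$, the matrix $\check M$ is symmetric and its quadratic form at $(\operatorname{Re}w,\operatorname{Im}w)$ equals $w^*Mw$.

The set $\mathcal L=\{\check V\mid V=V^*\}$ is a subspace of the real symmetric $2n$-by-$2n$ matrices. In [HGZ15, (4.2)] it is described by equations $\operatorname{tr}(A_k\,\cdot)=0$, $k=1,\dots,m$, with $A_k$ symmetric. Thus the $A_k$ span the orthogonal complement of $\mathcal L$ among the symmetric matrices, and nothing else about them is needed.

The real form of the cost is $\tilde H(\check W)=H(W)$. By the chain rule, its gradient is a symmetric matrix satisfying

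$$\operatorname{tr}(\operatorname{grad}\tilde H(\check X)\,\check V)=\operatorname{tr}(\operatorname{grad}H(X)\,V)\quad\text{for all }V=V^*.\tag{3.2}$$

The component of this gradient orthogonal to $\mathcal L$ depends on how $\tilde H$ is extended off $\mathcal L$. What follows holds for every choice of that component.

**Definition 1** ([HGZ15, Definitions 1 and 3]) A matrix $X\in\mathcal D_n$ is a *stationary point* of $H$ if there are a real symmetric matrix $S$ and $\delta\in\mathbb R^m$ such that

$$\operatorname{tr}(A_k\check X)=0\ \text{ for all }k,\quad \check X\ge0,\quad S\ge0,\quad S\check X=0,\quad S=\operatorname{grad}\tilde H(\check X)-\sum_{k=1}^m\delta_kA_k.$$

**Lemma 1** *If $H$ is differentiable at $X\in\mathcal D_n$ and (3.1) holds, then $X$ is a stationary point of $H$.*

*Proof* Let $G=\operatorname{grad}H(X)$ and $S=\check G/2$. The first four conditions are the real forms of $X=X^*$, $X\ge0$, $G\ge0$ and $GX=0$. For Hermitian $V$, one has $\operatorname{tr}(S\check V)=\operatorname{tr}(GV)$. By (3.2), $\operatorname{grad}\tilde H(\check X)-S$ is therefore orthogonal to $\mathcal L$, so it is a linear combination of the $A_k$. ∎

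### 3.2 Euclidean Optimality Condition

Theorem 1 contains both assertions of [HGZ15, Theorem 2].

**Theorem 1** *Let $Y$ be a rank deficient local minimizer of $F_p$, and let $H$ be differentiable at $X=YY^*$ with gradient $G$. Then*

$$G\ge0\qquad\text{and}\qquad GY=0.$$

*In particular, $(K_s)_\perp^*G(K_s)_\perp\ge0$ for any factorization $Y=K_sQ^*$ with $K_s\in\mathbb C^{n\times s}$ of full column rank, and $X$ is a stationary point of $H$.*

*Proof* Choose a unit vector $z\in\mathbb C^p$ with $Yz=0$. Fix $v\in\mathbb C^n$ and set

$$Y(t)=(I-tG)Y+\sqrt t\,vz^*,\qquad t\ge0.$$

Since $Yz=0$, the cross terms in $Y(t)Y(t)^*$ vanish, and

$$Y(t)Y(t)^*=X+t\,(vv^*-GX-XG)+t^2GXG.$$

As $t\downarrow0$, the curve $Y(t)$ tends to $Y$. Minimality, (2.1) and $\operatorname{tr}(GXG)=\|GY\|_F^2$ then give

$$0\le F_p(Y(t))-F_p(Y)=t\left(v^*Gv-2\|GY\|_F^2\right)+o(t).\tag{3.3}$$

Hence $v^*Gv\ge2\|GY\|_F^2$ for every $v$. This shows $G\ge0$, and $v=0$ shows $GY=0$. The remaining assertions follow from $G\ge0$, $GX=GYY^*=0$ and Lemma 1. ∎

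Avoiding the Hessian loses no generality. Since $\|Y(t)-Y\|_F^2=O(t)$, the proof works whenever

$$F_p(Y')\ge F_p(Y)-o(\|Y'-Y\|_F^2)\quad\text{as }Y'\to Y,$$

because the additional error is absorbed by the $o(t)$ in (3.3). By Taylor's theorem, this covers rank deficient points at which $F_p$ is twice differentiable with zero gradient and positive semidefinite Hessian. The derivation of $G\ge0$ and $GY=0$ also applies unchanged to real matrices.

### 3.3 Comparison with Earlier Proofs

Table 1 lists what each argument uses. The results in [JBAS10] and [HV17] also allow certain constraints and regularizers, respectively. The comparison concerns only their arguments as specialized to (1.1).

**Table 1** Ingredients of the proofs.

| Proof | Order of derivatives | Separate uses of minimality | Use of rank deficiency |
|---|---|---|---|
| [HGZ15] | 2 | gradient and Hessian conditions | smooth eigenvalue decomposition of a curve, with two cases |
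| [JBAS10] | 2 | gradient and Hessian conditions | rank factorization and orthogonal complement |
| [BMP08] | 2 | gradient and Hessian conditions | rotation to a factor with a zero column |
| [HV17] | 1 | rescaling and filling a column | zero column assumed |
| Theorem 1 | 1 | inequality (3.3) alone | one null vector |

The proof in [BMP08] is already short. It computes the gradient and the Hessian of $F_p$, applies the first-order condition, rotates the minimizer so that its last column is zero, and expands to second order in that column. The single expansion (3.3) replaces all of these steps.

This is possible for two reasons. The displacements $-tGY$ and $\sqrt t\,vz^*$ both change $YY^*$ at order $t$, and they do not interact because $Yz=0$. In addition, the first displacement contributes the nonpositive term $-2\|GY\|_F^2$. There is therefore no need to know that $GY=0$ before proving $G\ge0$.

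## 4 Consequence for PhaseLift

For convex costs, the standard passage from stationarity to global optimality applies.

**Corollary 1** *Under the assumptions of Theorem 1, if $H$ is also convex, then $X=YY^*$ is a global minimizer of (1.1).*

*Proof* Write $W\in\mathcal D_n$ as $BB^*$. Convexity, $GX=0$ and $G\ge0$ give

$$H(W)-H(X)\ge\operatorname{tr}(G(W-X))=\operatorname{tr}(B^*GB)\ge0.\qquad∎$$

The PhaseLift cost $H(X)=\|b-\operatorname{diag}(ZXZ^*)\|_2^2+\kappa\operatorname{tr}(X)$ is a convex quadratic function. Every rank deficient local minimizer of its factored form therefore gives a solution of the PhaseLift problem. As in [HGZ15], this certifies such a minimizer once it is found. It does not assert that one exists for a given $p$, or that an algorithm will reach it.

## 5 Conclusion

For a cost function differentiable at $YY^*$, the optimality condition of [HGZ15] for a rank deficient local minimizer $Y$ follows from one expansion along $(I-tG)Y+\sqrt t\,vz^*$. The resulting inequality (1.2) gives positive semidefiniteness of the gradient and complementarity together. Its derivation uses only a null vector of $Y$ and the definition of the gradient of $H$.
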